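# EXCEPTIONAL SETS FOR THE SECOND PARTIAL DERIVATIVES OF A CONVEX FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar proved that the matrix in a linear expansion of the subgradient mapping of a convex function is symmetric and positive semidefinite. We determine how much of this survives when the expansion holds only along the coordinate axes, as it does when the classical second partial derivatives exist. For a convex function on $\mathbb R^n$, $n\ge3$, the set where the matrix of second partial derivatives is symmetric but has a negative eigenvalue has Hausdorff dimension at most $n(n-3)/(n-2)$. This value is attained by a convex function with Lipschitz gradient whose second partial derivatives exist everywhere. Requiring the expansion along finitely many further lines does not lower it. Among points of second-order semi-differentiability the sharp value is $n-3$, and for failure of symmetry it is $n-2$. For expansions along the coordinate $p$-planes and symmetric matrices with $k$ negative eigenvalues, $1\le k\le n-2p$, the sharp value is $n-kn/(n-2p)$.

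**Keywords:** Convex functions, second partial derivatives, Hausdorff dimension, Loomis–Whitney inequality

**AMS Subject Classification:** 26B25, 26B05, 28A78, 49J52

## 1. Introduction

A finite convex function $f$ on $\mathbb R^n$ has a quadratic expansion almost everywhere, by Alexandrov [1], and its subgradient mapping $\partial f$ has a linear expansion almost everywhere, by Mignot [2]. Rockafellar [3] showed that these expansions hold at the same points, and that the matrix in the second one is symmetric and positive semidefinite wherever it exists. His hypothesis concerns all directions of approach to the point. The existence of second partial derivatives concerns just $n$ lines. This paper is about the gap between the two.

Some exceptions must be allowed. Dudley [4] observed that a convex function can have unequal mixed partial derivatives at a point; see also [5; Appendix C.3]. By the results just quoted, the exceptions form a set of Lebesgue measure zero. Theorems on the almost everywhere equality of mixed derivatives without convexity go back to Currier [6] and Tolstov [7]; see the survey [8]. We know of no earlier work on the dimension of the exceptional sets for convex functions.

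Suppose the expansion of $\partial f$ is required along finitely many $p$-dimensional subspaces, including the coordinate ones, and let $1\le k\le n-2p$. We prove that the set where the resulting matrix is symmetric and has at least $k$ negative eigenvalues has Hausdorff dimension at most

$$n-\frac{kn}{n-2p}. \tag{1.1}$$

Our main construction shows that, for every such family of subspaces, this dimension is attained by a convex function with Lipschitz gradient. In $\mathbb R^5$, for example, a convex function can have a symmetric matrix of second partial derivatives at every point, indefinite on a closed set of dimension $10/3$, and no larger dimension is possible. If we count only points where $f$ is twice semi-differentiable in the sense of [3], the sharp dimension drops to the integer $n-2p-k$. Symmetry can fail only when $p=1$, and then the sharp dimension is $n-2$.

The upper bounds start from a restriction on the secants of the exceptional set, in the spirit of Zajíček's covering theorem for first-order singularities [9]. This restriction is then combined with the Loomis–Whitney inequality [10], [11]. The examples need Cantor sets with small images under finitely many prescribed linear maps. That idea appears in work of Falconer [12] and of Konyagin and Łaba [13] on distance sets for polyhedral norms. Here the images must in addition lie on Lipschitz graphs. The passage from a set to a function is a case of convex $C^{1,1}$ interpolation [14], [15], for which we give a direct argument. Standard facts about convex functions and Hausdorff measures can be found in [16] and [17].

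## 2. Hessians based on partial expansions

Throughout, $n\ge2$ and $f$ is a closed, proper, convex function on $\mathbb R^n$. We write $\mathbb B$ for the closed unit ball, $A^*$ for the transpose of $A$, $\mathcal H^t$ for Hausdorff measure and $\dim$ for Hausdorff dimension. A function is $C^{1,1}$ if its gradient exists and is Lipschitz continuous on all of $\mathbb R^n$. The result whose limits we are testing is the following.

**Theorem 2.1** (Rockafellar [3; Theorem 2.8]). *At a point $x\in\operatorname{int}\operatorname{dom}f$, there is an expansion*

$$f(x+w)=f(x)+\langle v,w\rangle+\tfrac12\langle Aw,w\rangle+o(|w|^2) \tag{2.1}$$

*if and only if there is an expansion*

$$\partial f(x+w)\subset v+Aw+o(|w|)\mathbb B. \tag{2.2}$$

*The matrix in (2.2) is symmetric and positive semidefinite, and it is the symmetric matrix that serves in (2.1).*

Let $\Sigma_j$ be the set of vectors with at most $j$ nonzero coordinates, so that $\Sigma_j=\mathbb R^n$ for $j\ge n$. For $1\le p<n$, a *test set of order $p$* is a finite union $\Sigma$ of $p$-dimensional subspaces with $\Sigma\supset\Sigma_p$. We call $A$ the *$\Sigma$-Hessian* of $f$ at $x$ if $f$ is differentiable at $x$ and

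$$\partial f(x+w)\subset\nabla f(x)+Aw+o(|w|)\mathbb B\quad\text{for }w\in\Sigma. \tag{2.3}$$

There is at most one such matrix. For differentiable $f$, the $\Sigma_1$-Hessian is exactly the classical matrix of second partial derivatives.

Fix a test set $\Sigma$ of order $p$. Let $E_{\rm as}(f)$ be the set of points where the $\Sigma$-Hessian exists and is not symmetric. For $k\ge1$, let $E_k(f)$ be the set where it exists, is symmetric, and has at least $k$ negative eigenvalues, counted with multiplicity. Our upper bounds will use (2.3) only for $w\in\Sigma_p$. When a matrix $A$ is under discussion, we put $q(w)=\langle Aw,w\rangle$.

**Proposition 2.2.** *If $A$ is the $\Sigma$-Hessian of $f$ at $x$, then $q\ge0$ on $\Sigma_{2p}$. If $p\ge2$, then $A$ is symmetric.*

**Proof.** Write $u\in\Sigma_{2p}$ as $w'-w$ with $w,w'\in\Sigma_p$. Monotonicity of $\partial f$ between $x+\tau w$ and $x+\tau w'$ gives $\tau^2q(u)+o(\tau^2)\ge0$.

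If $p\ge2$, restrict $f$ to a two-dimensional coordinate plane through $x$. Near $x$, the subgradients of the restriction are the projections of those of $f$ [16; Theorem 23.9]. The restriction therefore satisfies (2.2) with a $2\times2$ principal submatrix of $A$. Every such submatrix is symmetric by Theorem 2.1. □

More can be learned by comparing two nearby points with almost the same Hessian. Let $A$ be a matrix and $0<\eta\le1/(2\sqrt n)$. Call a set $S$ of differentiability points of $f$ an *$(A,\eta)$-piece* if there is $\rho>0$ such that $\operatorname{diam}S\le\eta\rho$, $S+\rho\mathbb B\subset\operatorname{int}\operatorname{dom}f$, and

$$\partial f(x+w)\subset\nabla f(x)+Aw+\eta^2|w|\mathbb B\quad\text{for }x\in S,\ w\in\Sigma_p,\ |w|\le\rho. \tag{2.4}$$

For the same $x$ and $w$, integration along the segment from $x$ to $x+w$ gives

$$\big|f(x+w)-f(x)-\langle\nabla f(x),w\rangle-\tfrac12q(w)\big|\le\tfrac12\eta^2|w|^2. \tag{2.5}$$

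**Lemma 2.3.** *Let $x,y$ belong to an $(A,\eta)$-piece. Put $h=y-x$ and $c_A=2\sqrt n(\|A\|+2)$. Then*

$$|\nabla f(y)-\nabla f(x)-A^*h|\le c_A\eta|h|, \tag{2.6}$$

*and for all $u\in\Sigma_{2p}$ with $|u|\le|h|/\eta$,*

$$q(h)+2\langle Au,h\rangle+q(u)\ge-c_A\eta(|h|+|u|)^2. \tag{2.7}$$

**Proof.** We may assume $h\ne0$. Put $b=\nabla f(y)-\nabla f(x)$, and take $w\in\Sigma_1$ with $|w|=|h|/\eta\le\rho$. The subgradient inequality at $x+w$ and (2.4) give

$$f(y+w)-f(x+w)\ge\langle\nabla f(x),h\rangle+\langle A^*h,w\rangle-|h|^2.$$

On the other hand, (2.5) at $x$ and $y$, together with $f(y)-f(x)\le\langle\nabla f(y),h\rangle$, gives

$$f(y+w)-f(x+w)\le\langle\nabla f(y),h\rangle+\langle b,w\rangle+|h|^2.$$

Hence $\langle A^*h-b,w\rangle\le(|b|+2|h|)|h|$. Using all $2n$ choices of $w$, we get

$$|A^*h-b|\le\sqrt n\,\eta(|b|+2|h|)\le\tfrac12|A^*h-b|+\sqrt n\,\eta(\|A\|+2)|h|,$$

which proves (2.6).

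Now write $u=w'-w$ with $w,w'\in\Sigma_p$ and $|w|,|w'|\le|u|$. By (2.4) and (2.6), a subgradient at $y+w'$ minus a subgradient at $x+w$ lies within $c_A\eta(|h|+|u|)$ of $A^*h+Au$. Its inner product with $h+u$ is nonnegative by monotonicity. Since the left side of (2.7) equals $\langle A^*h+Au,h+u\rangle$, the inequality follows. □

This suggests associating with $A$ the closed cone

$$K_A=\{h\mid q(h)+2\langle Au,h\rangle+q(u)\ge0\ \text{ for all }u\in\Sigma_{2p}\}.$$

For any closed cone $K$, say that $S$ is *$(K,\varepsilon)$-directed* if $\operatorname{dist}(y-x,K)\le\varepsilon|y-x|$ for all $x,y\in S$.

**Proposition 2.4.** *Suppose that $f$ has a $\Sigma$-Hessian at each point of a set $E$, and let $\mathcal A$ be the set of these matrices. Assign a number $\varepsilon(A)>0$ to each $A\in\mathcal A$. Then $E$ is a countable union of sets, each of which is $(K_A,\varepsilon(A))$-directed for some $A\in\mathcal A$.*

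**Proof.** For each $A\in\mathcal A$ there is $\eta(A)$ such that all $(A,\eta(A))$-pieces are $(K_A,\varepsilon(A))$-directed. Otherwise, by normalizing secants, we would obtain numbers $\eta_\nu\to0$ and unit vectors $h_\nu$, at distance more than $\varepsilon(A)$ from $K_A$, that satisfy (2.7) with $\eta=\eta_\nu$ for all $u\in\Sigma_{2p}$ with $|u|\le1/\eta_\nu$. Any cluster point of the $h_\nu$ would belong to $K_A$, a contradiction.

Countably many of the open balls $\{A'\mid\|A'-A\|<\eta(A)^2\}$, $A\in\mathcal A$, cover $\mathcal A$. If the $\Sigma$-Hessian at $x$ lies in the ball around $A$, then for some $\rho=1/j$ we have $x+\rho\mathbb B\subset\operatorname{int}\operatorname{dom}f$ and the inclusion (2.4) at $x$, with $\eta=\eta(A)$. Group the points of $E$ according to $(A,j)$, and cut each group into countably many sets of diameter at most $\eta(A)/j$. These sets are $(A,\eta(A))$-pieces. □

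A *Lipschitz graph of dimension $j$* is the graph of a Lipschitz mapping from a $j$-dimensional subspace to its orthogonal complement. For $j=0$ it is a point. If $P$ is a subspace and $\operatorname{dist}(y-x,P)\ge c|y-x|$ for all $x,y\in S$, with $c>0$, then $S$ lies in a Lipschitz graph over $P^\perp$, by Lipschitz extension. In particular, this applies to $(K,\varepsilon)$-directed sets when $K\cap P=\{0\}$ and $\varepsilon$ is small enough in terms of $K$ and $P$. That is all we need to settle the question of symmetry.

**Theorem 2.5.** *Let $p=1$. Then $E_{\rm as}(f)$ is covered by countably many Lipschitz graphs of dimension $n-2$; in particular it is countable when $n=2$. There is a convex $C^{1,1}$ function $f$, having a $\Sigma$-Hessian everywhere, for which $E_{\rm as}(f)$ is a subspace of dimension $n-2$.*

**Proof.** Let $A$ be a $\Sigma$-Hessian with $a_{ij}\ne a_{ji}$, and let $P$ be the $(i,j)$ coordinate plane. For $h\in K_A\cap P$ and $z\in P$, the choice $u=z-h$ in the definition of $K_A$ gives

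$$\langle(A-A^*)z,h\rangle+q(z)\ge0.$$

The term linear in $z$ must vanish on $P$. The skew form $\langle(A-A^*)\cdot,\cdot\rangle$ is nondegenerate there, so $h=0$. Thus $K_A\cap P=\{0\}$, and Proposition 2.4 gives the covering.

The example is a variant of the familiar one. Use polar coordinates $(r,\theta)$ in the $(x_1,x_2)$ plane. Choose a smooth $\pi$-periodic function $\psi$ with $\psi=0$ and $\psi'=1$ at the angles of the nonzero projections of the lines in $\Sigma$. Then $g(x)=r^2\psi(\theta)$ is $C^{1,1}$ and is smooth where $r>0$. When $x_1=x_2=0$ and $w\in\Sigma$, we have $\nabla g(x+w)=(-w_2,w_1,0,\dots,0)$. Take $f(x)=g(x)+\lambda|x|^2$ with $\lambda$ large. □

## 3. Upper bounds based on coordinate projections

We turn to $E_k(f)$. Put $m=n-2p$ and, when $1\le k\le m$,

$$s=m-k,\qquad\gamma=\frac{ns}{m}.$$

Thus $\gamma$ is the number in (1.1).

Let $A$ be the $\Sigma$-Hessian at a point of $E_k(f)$, and let $N$ be a $k$-dimensional subspace on which $q$ is negative definite. By Proposition 2.2, $N\cap\Sigma_{2p}=\{0\}$. This forces $k\le m$.

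In what follows, $J$ ranges over the $m$-element subsets of $\{1,\dots,n\}$, and $\pi_J:\mathbb R^n\to\mathbb R^J$ is the coordinate projection. Its kernel lies in $\Sigma_{2p}$, so $\dim\pi_JN=k$. Because $A$ is symmetric, the inequality defining $K_A$ reads $q(h+u)\ge0$. The closed cones $K_J=\{\zeta\in\mathbb R^J\mid q\ge0\text{ on }\pi_J^{-1}(\zeta)\}$ therefore satisfy

$$\pi_JK_A\subset K_J,\qquad K_J\cap\pi_JN=\{0\}. \tag{3.1}$$

We will also use the fact that, for a subspace $V\subset\mathbb R^n$,

$$\dim\pi_JV\le s\ \text{ for all }J\quad\Longrightarrow\quad\dim V\le s. \tag{3.2}$$

Indeed, if $\dim V>s$, some $s+1\le m$ coordinates are linearly independent on $V$. The analogue of (3.2) fails for general compact sets, which is why $\gamma$ appears in place of $s$.

**Proposition 3.1.** *Let $A$ be as above, with $k<m$. Every compact set $Z$ with $Z-Z\subset K_A$ has $\mathcal H^\gamma(Z)=0$.*

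**Proof.** By (3.1), each $\pi_JZ$ lies in a Lipschitz graph $\Gamma_J\subset\mathbb R^J$ of dimension $s$. Let $\#_\delta(Y)$ be the number of half-open cubes of the $\delta$-grid that meet $Y$. Each index belongs to $\ell=\binom{n-1}{m-1}$ of the sets $J$, so the uniform cover form of the Loomis–Whitney inequality [10], [11] says that $\#_\delta(Y)^\ell\le\prod_J\#_\delta(\pi_JY)$. Since $\gamma\ell=s\binom nm$, this is the same as

$$\big(\delta^\gamma\#_\delta(Y)\big)^\ell\le\prod_J\big(\delta^s\#_\delta(\pi_JY)\big). \tag{3.3}$$

For $Y\subset Z$ all factors on the right stay bounded as $\delta\searrow0$. In particular, $\mathcal H^\gamma(Z)<\infty$.

Let $\Gamma_J'$ be the part of $\Gamma_J$ lying over the Borel null set where its defining mapping is not differentiable. If $Y$ is a compact subset of $Z\cap\pi_J^{-1}(\Gamma_J')$, then $\pi_JY$ is a Lipschitz image of a compact null set in $\mathbb R^s$. The corresponding factor in (3.3) tends to zero, so $\mathcal H^\gamma(Y)=0$. Inner regularity of the finite measure $\mathcal H^\gamma|_Z$ shows that $Z\cap\pi_J^{-1}(\Gamma_J')$ is null for each $J$.

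At any remaining point $z\in Z$, each $\Gamma_J$ has an $s$-dimensional tangent space $W_J$ at $\pi_Jz$. All limits of directions from $z$ to nearby points of $Z$ lie in $V_z=\bigcap_J\pi_J^{-1}(W_J)$, and $\dim V_z\le s$ by (3.2). From a fixed countable dense family of $(n-s)$-dimensional subspaces, choose $P$ with $P\cap V_z=\{0\}$. For some integer $j$ we then have

$$\operatorname{dist}(z'-z,P)\ge|z'-z|/j\quad\text{for all }z'\in Z\text{ with }|z'-z|\le1/j.$$

Grouping the points according to $(P,j)$ and cutting the groups into sets of diameter at most $1/j$, we cover them by countably many Lipschitz graphs of dimension $s$. These are $\mathcal H^\gamma$-null, because $s<\gamma$. □

The sets supplied by Proposition 2.4 have secants that are only close to $K_A$. Compactness shows that this is enough.

**Proposition 3.2.** *For $A$ as in Proposition 3.1, there is $\varepsilon>0$ such that every $(K_A,\varepsilon)$-directed set is $\mathcal H^\gamma$-null.*

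**Proof.** Let $\mathcal H^\gamma_\infty(S)$ be the infimum of $\sum_i(\operatorname{diam}U_i)^\gamma$ over all countable covers of $S$. It vanishes exactly when $\mathcal H^\gamma(S)$ does. Any set $S$ that is not null has a bounded subset $Y$ with

$$\mathcal H^\gamma_\infty(Y)>\tfrac12(\operatorname{diam}Y)^\gamma.$$

To see this, we may take $S$ bounded. If there were no such $Y$, every cover would satisfy $\mathcal H^\gamma_\infty(S)\le\sum_i\mathcal H^\gamma_\infty(S\cap U_i)\le\frac12\sum_i(\operatorname{diam}U_i)^\gamma$, forcing $\mathcal H^\gamma_\infty(S)=0$.

The property of being $(K_A,\varepsilon)$-directed passes to subsets, closures, translates and dilates. If the proposition were false, there would thus be compact $(K_A,1/\nu)$-directed sets $Y_\nu\subset\mathbb B$ with $\mathcal H^\gamma_\infty(Y_\nu)>\frac12$. A subsequence converges in the Hausdorff metric to a compact set $Z$ with $Z-Z\subset K_A$. By Proposition 3.1, $Z$ has an open cover with $\sum_i(\operatorname{diam}U_i)^\gamma<\frac12$. This also covers the late terms of the subsequence, a contradiction. □

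**Theorem 3.3.** *Let $\Sigma$ be a test set of order $p$ and $f$ a closed, proper, convex function. The set $E_k(f)$ is empty if $k>n-2p$, and countable if $k=n-2p$. If $1\le k<n-2p$, then*

$$\mathcal H^\gamma(E_k(f))=0,\qquad\text{where }\gamma=n-\frac{kn}{n-2p}.$$

**Proof.** The first assertion was noted before (3.1). If $k=m$, then $\pi_JN=\mathbb R^J$ for all $J$, so (3.1) gives $K_A=\{0\}$. A $(\{0\},\frac12)$-directed set has at most one point, and Proposition 2.4 gives countability. If $k<m$, combine Propositions 2.4 and 3.2. □

## 4. Examples based on Cantor sets

Assume from now on that $1\le k\le m$. We want a convex function whose gradient agrees with an indefinite symmetric linear map on $S+\Sigma$, where $S$ is large. The geometric requirement will be that, for some $k$-dimensional subspace $N$ and some $c\in(0,1]$,

$$\operatorname{dist}(z-z',N)\ge c|z-z'|\quad\text{for all }z,z'\in S+\Sigma. \tag{4.1}$$

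For each pair $a=(L,L')$ of the subspaces making up $\Sigma$, equal or not, fix a linear map $T_a:\mathbb R^n\to\mathbb R^m$ with orthonormal rows that vanishes on $L+L'$. This is possible because $\dim(L+L')\le2p$.

**Lemma 4.1.** *Condition (4.1) holds for some $c$ if every $T_a$ is injective on $N$ and there is $c_0>0$ with*

$$\operatorname{dist}(T_ah,T_aN)\ge c_0|T_ah|\quad\text{for all }a\text{ and all }h\in S-S. \tag{4.2}$$

**Proof.** Given $z,z'\in S+\Sigma$, we have $T_a(z-z')=T_ah$ for some $a$ and some $h\in S-S$. Let $y\in N$ be nearest to $z-z'$, at distance $\Delta$. Then $|T_ah-T_ay|\le\Delta$, so $|T_ah|\le\Delta/c_0$ and $|T_ay|\le(1+1/c_0)\Delta$. Injectivity bounds $|y|$, and hence $|z-z'|$, by a fixed multiple of $\Delta$. □

The entries of the $T_a$ are arbitrary real numbers. We therefore need finite sets that expand very little under linear combinations with given real coefficients. Sets of polynomials in those coefficients serve this purpose, as in [13]. We write $\#$ for cardinality.

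**Lemma 4.2.** *Let $\Theta\subset\mathbb R$ be finite with $1\in\Theta$, and let $\varepsilon>0$. There is a finite set $\Lambda\subset\mathbb R$ with $\#\Lambda\ge2$ such that*

$$\Omega=\Big\{\sum_{i=1}^n\theta_i(\lambda_i-\lambda_i')\ \Big|\ \theta_i\in\Theta,\ \lambda_i,\lambda_i'\in\Lambda\Big\}$$

*has $\#\Omega\le(\#\Lambda)^{1+\varepsilon}$. Moreover $\Lambda-\Lambda\subset\Omega$.*

**Proof.** Let $\mathcal G_j$ be the additive group generated by the products of $j$ elements of $\Theta$, repetitions allowed. It is free abelian, of rank $r_j$ with $1\le r_j\le(j+1)^{\#\Theta}$. Because this growth is polynomial, $r_{j+1}<(1+\varepsilon)r_j$ for some $j$.

Fix bases of $\mathcal G_j$ and $\mathcal G_{j+1}$. Let $\Lambda$ consist of the $\ell^{r_j}$ elements of $\mathcal G_j$ with coordinates in $\{1,\dots,\ell\}$. The elements of $\Omega$ lie in $\mathcal G_{j+1}$ and have coordinates of size $O(\ell)$. Thus $\#\Omega=O(\ell^{r_{j+1}})$, and any large $\ell$ will do. The last assertion holds because $1\in\Theta$. □

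Counting alone does not keep the images away from $T_aN$. We obtain that separation by adding many randomly scaled copies of $\Lambda$.

**Proposition 4.3.** *For every $\gamma'<\gamma$, there are a nonempty compact set $S\subset\mathbb R^n$ with $\dim S>\gamma'$ and a $k$-dimensional subspace $N$ satisfying (4.1).*

**Proof.** If $k=m$, take $S=\{0\}$ and any $N$ on which all the $T_a$ are injective. Suppose then that $s\ge1$. Choose $\varepsilon>0$ with $\gamma/(1+\varepsilon)^2>\gamma'$. Apply Lemma 4.2 to the set $\Theta$ consisting of $1$ and the entries of all the $T_a$, and put $M=\#\Omega$.

*Choice of $N$.* Let $\mathcal V$ be the finite family of nonzero subspaces of $\mathbb R^m$ spanned by subsets of $\Omega^m$. A subspace of dimension $j$ contains at most $M^j$ points of $\Omega^m$, since its points are determined by $j$ of their coordinates. Choose $N$ so that

$$\dim T_aN=k,\qquad\dim(V+T_aN)=\min\{m,\dim V+k\}$$

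for all $a$ and all $V\in\mathcal V$. As $T_a$ is onto, each of these finitely many conditions holds for the span of almost every $k$-tuple of vectors. Let $Q_a$ be the orthogonal projection of $\mathbb R^m$ onto $(T_aN)^\perp$. Then

$$\dim Q_aV=\min\{s,\dim V\}\ge\frac sm\dim V. \tag{4.3}$$

*Choice of the scalings.* For a large integer $R$, put $\delta=M^{-(1+\varepsilon)Rm/s}$. We claim that there are $t_1,\dots,t_R\in[0,1]$ such that

$$\Big|Q_a\sum_{l=1}^Rt_l\zeta_l\Big|>\delta\quad\text{for all }a\text{ and all }\zeta_1,\dots,\zeta_R\in\Omega^m\text{ not all zero}. \tag{4.4}$$

Take the $t_l$ independent and uniformly distributed. Fix $a$ and a sequence $(\zeta_l)$ spanning $V\in\mathcal V$, and put $j=\dim V$ and $j'=\dim Q_aV$. Select $j'$ indices for which the vectors $Q_a\zeta_l$ are linearly independent. With the other $t_l$ fixed, the values of the selected variables that violate the inequality form a set of diameter at most $c_1\delta$. The constant $c_1$ is independent of $R$, because the selected vectors come from one of the fixed finite sets $Q_a\Omega^m$.

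By (4.3), the probability of violation is thus at most $c_2\delta^{j'}\le c_2\delta^{js/m}$, with $c_2$ independent of $R$. At most $M^{jR}$ sequences span $V$, and

$$M^{jR}\delta^{js/m}=M^{-\varepsilon jR}\le M^{-\varepsilon R}.$$

The number of pairs $(a,V)$ does not depend on $R$. The total probability of violation therefore tends to zero as $R\to\infty$, which proves the claim.

*The digits.* Put

$$D=\Big\{\sum_{l=1}^Rt_l\lambda_l\ \Big|\ \lambda_l\in\Lambda\Big\},\qquad\beta=\max\{|\zeta|\mid\zeta\in\Omega^m\}.$$

Applying (4.4) to the vectors $\zeta_l=(\lambda_l-\lambda_l',0,\dots,0)$, we see that $D$ has $(\#\Lambda)^R$ elements, whose mutual distances exceed $\delta$ and are at most $\beta R$. Any $e\in D^n-D^n$ has the form $\sum_lt_l\xi_l$ with $\xi_l\in(\Lambda-\Lambda)^n$, and then $T_a\xi_l\in\Omega^m$. Consequently

$$|T_ae|\le\beta R,\qquad\text{and either }T_ae=0\text{ or }|Q_aT_ae|>\delta. \tag{4.5}$$

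*The Cantor set.* Let $\sigma=\delta/(4\beta R)<\frac14$, and define

$$C=\Big\{\sum_{i=0}^\infty\sigma^ib_i\ \Big|\ b_i\in D\Big\},\qquad S=C^n.$$

Note that $\beta R\sum_{i\ge1}\sigma^i\le\delta/3$. Write $h\in S-S$ as $\sum_i\sigma^ie_i$ with $e_i\in D^n-D^n$. If $T_ah\ne0$, let $i$ be the first index with $T_ae_i\ne0$. From (4.5) we get

$$|Q_aT_ah|\ge\tfrac23\delta\sigma^i,\qquad|T_ah|\le\tfrac43\beta R\sigma^i.$$

Thus (4.2) holds with $c_0=2\sigma$, and Lemma 4.1 gives (4.1).

The sets $b+\sigma C$ for $b\in D$ are disjoint, since $\operatorname{diam}(\sigma C)\le\delta/3$. So $S$ is the disjoint union of $(\#\Lambda)^{nR}$ translates of $\sigma S$. The dimension formula for self-similar sets [17; Theorem 4.14] gives

$$\dim S=\frac{nR\log\#\Lambda}{(1+\varepsilon)R(m/s)\log M+\log(4\beta R)}.$$

Since $\log M\le(1+\varepsilon)\log\#\Lambda$, the limit of this expression as $R\to\infty$ is at least $\gamma/(1+\varepsilon)^2>\gamma'$. □

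The next step turns (4.1) into a convex function.

**Proposition 4.4.** *Let $S$ be a nonempty closed set satisfying (4.1) with $\dim N=k$. There are $\alpha\in(0,1)$, a symmetric matrix $A$ with exactly $k$ negative eigenvalues, and a $C^{1,1}$ function $g$ such that*

(a) *$\frac\alpha2I\le\nabla^2g\le3I$ almost everywhere;*

(b) *$g$ is $C^\infty$ outside $S$;*

(c) *$g$ has $\Sigma$-Hessian $A$ at every point of $S$.*

**Proof.** Let $X=S+\Sigma$, and let $\Pi$ be the orthogonal projection onto $N^\perp$. Put $\alpha=c^2/24$ and

$$H=\tfrac12\Pi-2\alpha(I-\Pi),\qquad G=H-H^2=\tfrac14\Pi-(2\alpha+4\alpha^2)(I-\Pi).$$

Since $2\alpha+4\alpha^2\le c^2/4$, condition (4.1) gives $\langle Gu,u\rangle\ge0$ for all $u\in X-X$. Define

$$\omega(y)=\sup_{z\in X}\big\{\langle Hz,y\rangle-\tfrac12\langle Gz,z\rangle\big\}. \tag{4.6}$$

At $y=z_0-Hz_0$ with $z_0\in X$, the expression in braces equals

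$$\tfrac12\langle Gz_0,z_0\rangle-\tfrac12\langle G(z-z_0),z-z_0\rangle,$$

which is largest at $z=z_0$. Hence $\omega$ is closed, proper and convex, and $Hz_0\in\partial\omega(z_0-Hz_0)$.

The Moreau envelope $\min_y\{\omega(y)+\frac12|x-y|^2\}$ is a convex function of $x$ with $1$-Lipschitz gradient. Its gradient at $y+v$ is $v$ whenever $v\in\partial\omega(y)$; see [16; §31]. Therefore

$$F(x)=\min_y\big\{\omega(y)+\tfrac12|x-y|^2\big\}+\tfrac\alpha2|x|^2$$

satisfies $\alpha I\le\nabla^2F\le2I$ almost everywhere, and $\nabla F(z)=Az$ on $X$ for $A=H+\alpha I$. This matrix has eigenvalue $-\alpha$ on $N$ and is positive definite on $N^\perp$.

It remains to smooth $F$. Let $\{\chi_i\}_{i\ge1}$ be a locally finite smooth partition of unity on $\mathbb R^n\setminus S$ with compact supports. Let $F_i$ be mollifications of $F$, so that $\alpha I\le\nabla^2F_i\le2I$. Put $g=\sum_i\chi_iF_i$ outside $S$, and $g=F$ on $S$. With $r(x)=\operatorname{dist}(x,S)$, take $F_i$ so close to $F$ in $C^1$ on the support of $\chi_i$ that

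$$|F_i-F|\big(\chi_i+|\nabla\chi_i|+\|\nabla^2\chi_i\|\big)+|\nabla F_i-\nabla F|\big(\chi_i+2|\nabla\chi_i|\big)\le2^{-i}\min\{\tfrac\alpha2,r^2,r^3\}.$$

Since the derivatives of the $\chi_i$ sum to zero, we obtain outside $S$ the estimates

$$|g-F|\le r^3,\qquad|\nabla g-\nabla F|\le r^2,\qquad\Big\|\nabla^2g-\sum_i\chi_i\nabla^2F_i\Big\|\le\tfrac\alpha2. \tag{4.7}$$

Thus $g$ is $C^1$, has $\nabla g=\nabla F$ on $S$, satisfies (b), and obeys the bounds in (a) outside $S$.

Split any segment that meets $S$ at its first and last points in $S$. On the two outer parts use the bounds on $\nabla^2g$. On the middle part use the bounds on $\nabla^2F$, the gradients being equal at its endpoints. It follows that $\nabla g$ is $3$-Lipschitz and strongly monotone with constant $\alpha/2$, which gives (a).

Finally, for $x\in S$ and $w\in\Sigma$, (4.7) gives $|\nabla g(x+w)-A(x+w)|\le|w|^2$. This proves (c). □

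**Theorem 4.5.** *Let $\Sigma$ be any test set of order $p$, and let $1\le k\le n-2p$. There is a convex $C^{1,1}$ function $f$ on $\mathbb R^n$, having a symmetric $\Sigma$-Hessian at every point, such that $E_k(f)$ is an infinite closed set, $f$ is $C^\infty$ outside it, and*

$$\dim E_k(f)=n-\frac{kn}{n-2p}.$$

**Proof.** Take a compact set $S$ from Proposition 4.3 and the corresponding $g$ from Proposition 4.4. We first modify $g$ so that it equals $\frac12|x|^2$ far from $S$.

Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put $\chi(x)=\chi_0(\tau\log|x|)$, with $\chi(0)=1$. For small $\tau>0$ we have $\chi=1$ near $S\cup\mathbb B$, and $|x||\nabla\chi|+|x|^2\|\nabla^2\chi\|=O(\tau)$ uniformly. For $|x|\ge1$, the function $g-\frac12|x|^2$ is $O(|x|^2)$ and its gradient is $O(|x|)$. The compactly supported function $u=\chi\,(g-\frac12|x|^2)$ therefore satisfies

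$$I+\nabla^2u=\chi\nabla^2g+(1-\chi)I+O(\tau)\quad\text{almost everywhere}.$$

By (a), this matrix lies between $0$ and $4I$ when $\tau$ is small enough.

Carry this out for sets $S_j$ with $\dim S_j>\gamma-1/j$, obtaining functions $u_j$. Choose points $x_j$ so that the sets $x_j+(S_j\cup\operatorname{supp}u_j)$ are at mutual distance at least $1$, and put

$$f(x)=\tfrac12|x|^2+\sum_ju_j(x-x_j).$$

Then $f$ is convex with $4$-Lipschitz gradient. Outside the closed set $E=\bigcup_j(x_j+S_j)$ it is smooth, so its $\Sigma$-Hessian there is symmetric and positive semidefinite. Near $x_j+S_j$ it differs by an affine function from a translate of the $j$th function $g$. By (c), $E_k(f)=E$. Finally $\dim E\ge\gamma$ by construction, and equality follows from Theorem 3.3. □

For the second partial derivatives of elementary calculus, the outcome is as follows.

**Corollary 4.6.** *Let $n\ge3$. Among differentiable convex functions on $\mathbb R^n$, the largest possible dimension of the set where the matrix of second partial derivatives exists but fails to be symmetric and positive semidefinite is*

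$$\max\Big\{n-2,\ \frac{n(n-3)}{n-2}\Big\}.$$

*It is attained by a $C^{1,1}$ function whose second partial derivatives exist everywhere.*

**Proof.** For $\Sigma=\Sigma_1$ the set is $E_{\rm as}(f)\cup E_1(f)$. Apply Theorems 2.5, 3.3 and 4.5. □

For $n=3,4,5,6$ these dimensions are $1$, $2$, $10/3$ and $9/2$. From $n=5$ on, semidefiniteness can fail on a larger set than symmetry can.

## 5. Smaller bounds based on semi-differentiation

Following [3; Section 3], $f$ is *twice semi-differentiable* at a differentiability point $x$ if

$$f(x+w)=f(x)+\langle\nabla f(x),w\rangle+\varphi(w)+o(|w|^2)$$

for a finite continuous function $\varphi$ that is positively homogeneous of degree two. This $\varphi$ is convex but need not be quadratic.

At a point with a $\Sigma$-Hessian, the property is equivalent to twice epi-differentiability for $v=\nabla f(x)$. Indeed, the second epi-derivative is convex, and by (2.5) it is finite on the coordinate axes. It is then finite everywhere, so [3; Theorem 4.3] applies. We now show that the whole excess of $\gamma$ over $s$ comes from points where this property fails.

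**Theorem 5.1.** *Let $\Sigma$ be a test set of order $p$, and let $1\le k\le n-2p$. The points of $E_k(f)$ at which $f$ is twice semi-differentiable are covered by countably many Lipschitz graphs of dimension $n-2p-k$. There is a convex $C^{1,1}$ function $f$, twice semi-differentiable and with a $\Sigma$-Hessian at every point, for which $E_k(f)$ is a subspace of that dimension.*

**Proof.** Fix a pair $(\varphi,A)$ that occurs at such a point $x_0$, and let

$$V=\{h\mid\varphi(h+w)=\varphi(h)+\langle Ah,w\rangle+\varphi(w)\ \text{ for all }w\}.$$

Equivalently, $h\in V$ when $\varphi(h+\cdot)-\varphi-\langle Ah,\cdot\rangle$ is constant. So $V$ is an additive group. By homogeneity it is also a cone, and hence a subspace.

For $w\in\Sigma_p$ and $v_\tau\in\partial f(x_0+\tau w)$, we have $(v_\tau-\nabla f(x_0))/\tau\to Aw$ as $\tau\searrow0$. Passing to the limit in the rescaled subgradient inequality gives $Aw\in\partial\varphi(w)$. For $h\in V$ and $w'\in\Sigma_p$ it follows that $A(h+w')\in\partial\varphi(h+w')$. Monotonicity now yields $q(h+w'-w)\ge0$, so $V\subset K_A$. By (3.1) and (3.2), $\dim V\le s$.

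Consider an $(A,\eta)$-piece $S$ whose points also satisfy

$$|f(x+w)-f(x)-\langle\nabla f(x),w\rangle-\varphi(w)|\le\eta|w|^2\quad\text{for all }w\in\rho\mathbb B. \tag{5.1}$$

For $x,y\in S$ and $h=y-x$, apply (5.1) at $x$ with increments $h$ and $h+w$, and at $y$ with increment $w$. Together with (2.6), this gives

$$|\varphi(h+w)-\varphi(h)-\langle Ah,w\rangle-\varphi(w)|\le(c_A+3)\eta(|h|+|w|)^2$$

whenever $|h|+|w|\le|h|/\eta$. Every limit of normalized secants of such pieces, as $\eta\to0$, therefore belongs to $V$. Choose an $(n-s)$-dimensional subspace $P$ with $P\cap V=\{0\}$. For $\eta=\eta(\varphi,A)$ small enough, every such piece lies in a Lipschitz graph over $P^\perp$.

The pairs $(\varphi|_{\mathbb B},A)$ lie in a separable metric space. They are thus covered by countably many of the neighborhoods defined by $\max_{\mathbb B}|\varphi'-\varphi|<\eta$ and $\|A'-A\|<\eta^2$, where $\eta=\eta(\varphi,A)$. Grouping and cutting as in Proposition 2.4 proves the first assertion.

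For the example, choose subspaces $S$ and $N$, of dimensions $s$ and $k$, such that every $T_a$ maps $S+N$ isomorphically onto $\mathbb R^m$. Then (4.2) holds, and Proposition 4.4 provides a convex function $g$ with $E_k(g)=S$. We need only check that $g$ is twice semi-differentiable on $S$.

Here $X=S+\Sigma$ is a cone, so $\omega$ and $F$ in the proof of that proposition are positively homogeneous of degree two. Also $X+h=X$ for $h\in S$. Replacing $z$ by $z+h$ in (4.6) gives

$$\omega(y+h-Hh)=\omega(y)+\langle Hh,y\rangle+\tfrac12\langle Gh,h\rangle.$$

The graph of $\partial\omega$ is therefore invariant under translation by $(h-Hh,Hh)$, so $\nabla F(h+w)=Ah+\nabla F(w)$ for all $w$. Hence

$$F(h+w)=F(h)+\langle Ah,w\rangle+F(w).$$

By (4.7), the same expansion holds for $g$ at $h$, with error at most $|w|^3$. □

One conclusion of Theorem 2.1 remains to be examined, namely the quadratic expansion (2.1) itself. For this there is no bound below $n$, even if all coordinate hyperplanes are tested.

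**Proposition 5.2.** *There is a convex $C^{1,1}$ function with a symmetric, positive definite $\Sigma_{n-1}$-Hessian at every point, for which (2.1) fails on a set of dimension $n$.*

**Proof.** Let $C\subset[0,1]$ be the symmetric Cantor set with ratio $\sigma<\frac12$. Take a smooth function $\psi$ with compact support in $(\sigma-\frac12,\frac12-\sigma)^n$, with $\psi(0)>0$ and $\|\nabla^2\psi\|\le\frac12$. Put

$$u(x)=\sum_Q\ell_Q^2\,\psi\big((x-x_Q)/\ell_Q\big),$$

where $Q$ runs over the cubes of all generations in the construction of $C^n$, with centers $x_Q$ and sides $\ell_Q$. The terms have disjoint supports, which accumulate only at $C^n$ and contain no point having a coordinate in $C$. So $\nabla u$ is $\frac12$-Lipschitz, $u$ is smooth outside $C^n$, and both $u$ and $\nabla u$ vanish on $C^n+\Sigma_{n-1}$.

The function $\frac12|x|^2+u$ thus has $\Sigma_{n-1}$-Hessian $I$ at each $x\in C^n$, and a positive definite ordinary Hessian elsewhere. By Theorem 2.1, an expansion (2.1) at $x\in C^n$ would force $u(x+w)=o(|w|^2)$. But $u(x_Q)=\ell_Q^2\psi(0)$ and $|x_Q-x|\le\sqrt n\,\ell_Q$ for every $Q$ containing $x$, so there is no such expansion. Since $\dim C^n\to n$ as $\sigma\to\frac12$, adding separated translates of such functions $u$ to $\frac12|x|^2$ completes the proof. □

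We have weakened Mignot's expansion (2.2) by restricting it to a test set. One could instead restrict Alexandrov's expansion (2.1). By integration, that is a weaker requirement, and the proof of Lemma 2.3 does not apply to it, since it uses the components of the subgradients transverse to the test subspaces. For the corresponding set of symmetric matrices with at least $k$ negative eigenvalues, with $p\ge2$ and $1\le k\le n-2p$, Theorem 4.5 still gives the lower bound (1.1). We have not determined the sharp dimension in that setting.
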